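# Optimal Gains of Kernel Mean Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalar shrinkage lowers the risk of the empirical kernel mean by $O(n^{-2})$, which is worth a bounded number of extra observations. We determine how much an arbitrary estimator can gain, for every bounded kernel and with no smoothness assumption on the distribution. The answer is governed by
$$D_n=\Big(\sum_{j\le n}\sqrt{\lambda_j}\Big)^2+n\sum_{j>n}\lambda_j,$$
where the $\lambda_j$ are the eigenvalues of the covariance operator. For $a_n\to\infty$, one estimator can lower the risk by order $a_n/n^2$ at every square-integrable density if and only if $D_n$ is at least of order $a_n$ at every such density. An unbounded number of observations can be saved at every density if and only if $\sum_j\sqrt{\lambda_j}$ diverges at every density. Two-sided finite-sample bounds hold on $\chi^2$ neighbourhoods. For the Matérn kernel of order $\nu$ on $\mathbb R^d$, the optimal saving is of order $n^{1-2\nu/d}$ if $d>2\nu$ and $\log^2n$ if $d=2\nu$. A tuning-free estimator attains the polynomial rate and adapts to the intrinsic dimension.

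## 1. Introduction

This paper determines by how much the empirical estimator of a kernel mean can be improved. Let $k$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathscr H$, and let $x_1,\dots,x_n$ be i.i.d. from $P$. The kernel mean and its empirical estimator are
$$\mu_P=\int k(x,\cdot)\,dP(x),\qquad \hat\mu=\frac1n\sum_{i=1}^nk(x_i,\cdot).$$
The estimator $\hat\mu$ underlies kernel two-sample tests (Gretton et al., 2012) and many other methods. Its risk $\Delta=\mathbb E\|\hat\mu-\mu_P\|^2$ has order $1/n$, which is the minimax rate (Tolstikhin et al., 2017; Cribeiro-Ramallo et al., 2026). The question is therefore how much can be subtracted from $\Delta$.

Following James and Stein (1961), Muandet et al. (2016) proposed to shrink $\hat\mu$. The best scalar multiple of $\hat\mu$ lowers the risk by $\Delta^2/(\Delta+\|\mu_P\|^2)$, which is $O(n^{-2})$ when $\mu_P\ne0$. Their data-dependent rules B-KMSE and R-KMSE match this oracle up to $O(n^{-3/2})$, and Utpala and Sriperumbudur (2022) obtained a remainder of $O(n^{-2})$. Muandet et al. also proved a uniform improvement over distributions whose characteristic functions are bounded in $L^2$. In addition, they introduced the rule S-KMSE in order to exploit the spectrum of the covariance operator.

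Other work considers further filters (Muandet et al., 2014), smoothing (Xia et al., 2021), and pooling of related samples (Blanchard et al., 2024). To our knowledge, the largest possible improvement has not been identified, nor the feature of the spectrum that controls it.

An improvement of order $n^{-2}$ amounts to a bounded deficiency in the sense of Hodges and Lehmann (1970). More is known for distribution functions. The empirical distribution function is admissible for weighted quadratic loss when all distributions are allowed (Cohen and Kuo, 1985). It can nevertheless be improved asymptotically (Read, 1972), and smoothing saves an unbounded number of observations when the distribution is smooth (Reiss, 1981; Falk, 1983; Chacón et al., 2014). The closest precedent for our results is Golubev and Levit (1996), who found the second-order minimax risk over smoothness classes. Our setting differs in two ways: the kernel and the sample space are arbitrary, and the density need not be smooth.

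### 1.1 Contributions

1. In Section 2.2 (Theorem 3), we bound from both sides the best improvement that any estimator can guarantee on a $\chi^2$ neighbourhood. The bounds hold for every bounded kernel, with absolute constants.
2. In Section 2.3, we characterize the rates of improvement that one estimator can achieve at every square-integrable density (Theorem 5). We also characterize when infinite deficiency is possible at every density (Theorem 6). These are the main results.
3. In Section 2.4, we show that Matérn kernels have the critical dimension $d=2\nu$. For the Gaussian kernel, infinite deficiency at every density is impossible in any fixed dimension.
4. In Section 3 (Theorem 9), we give an explicit estimator for radial kernels. Its loss is at most that of $\hat\mu$ with probability tending to one, uniformly over all distributions. It gains a power of $n$ in cases where B-KMSE, R-KMSE and S-KMSE gain $O(1)$ however they are tuned (Proposition 11).

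## 2. The Gain of Shrinkage Estimators

### 2.1 Definitions & Notation

The space $\mathcal X$ carries a countably generated $\sigma$-field. The kernel is measurable, $k(x,x)\le1$, and $\mathscr H$ is separable. We write $\Phi(x)=k(x,\cdot)$ and $Qf=\int f\,dQ$, and we denote the empirical measure by $P_n$. Thus $\mu=\mu_P=P\Phi$ and $\hat\mu=P_n\Phi$.

We fix a non-zero $\sigma$-finite reference measure $\rho$, such as Lebesgue measure, and write $\rho_A$ for its restriction to $A$. The class $\mathscr P_1$ consists of all distributions with a density with respect to $\rho$. The class $\mathscr P_2$ consists of those whose density is in $L^2(\rho)$. For distributions $P\ll Q$ we put $\chi^2(P\|Q)=Q(dP/dQ-1)^2$.

An estimator $\tilde\mu$ is a sequence of measurable maps $\mathcal X^n\to\mathscr H$, which may depend on $k$ and $\rho$. Its **gain** is
$$G_n(\tilde\mu,P)=n^2\big(\Delta-\mathbb E\|\tilde\mu-\mu_P\|^2\big).$$
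Giving $\hat\mu$ an additional $h\ll n$ observations yields a gain of about $h\cdot n\Delta$, and $n\Delta$ does not depend on $n$. So the gain counts saved observations, up to this constant factor.

Projecting $\tilde\mu$ onto the unit ball cannot decrease its gain. In all upper bounds on the gain we therefore assume $\|\tilde\mu\|\le1$. The gain is then continuous in $P$ for the total variation distance.

For a finite measure $Q$, let $\lambda_1(Q)\ge\lambda_2(Q)\ge\dots$ be the eigenvalues of $\Sigma_Q=\int\Phi\otimes\Phi\,dQ$, padded with zeros. Define
$$D_m(Q)=\Big(\sum_{j\le m}\sqrt{\lambda_j(Q)}\Big)^2+m\sum_{j>m}\lambda_j(Q).$$
If $Q\le cQ'$, then $\lambda_j(Q)\le c\lambda_j(Q')$, and hence $D_m(Q)\le cD_m(Q')$. Since $D_m$ is a continuous function of the trace and of $m$ eigenvalues, it is continuous in total variation.

Finally, for bounded measurable $u:\mathcal X\to\mathscr H$, put
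$$q_m[u]=2\langle u,\Phi\rangle-\frac{\|u\|^2}m,\qquad N(u)=\sup_{\|h\|\le1}\|\langle u,h\rangle\|_{L^2(\rho)} .$$
The function $q_m[u]$ is pointwise concave in $u$. The seminorm $N$ satisfies
$$\Big\|\int s\,u\,d\rho\Big\|\le N(u)\,\|s\|_{L^2(\rho)},\qquad s\in L^1(\rho)\cap L^2(\rho).\tag{1}$$

### 2.2 Square-Root Shrinkage

For $h\in\mathscr H$ and an integer $m\ge1$, consider
$$\tilde\mu=\hat\mu-\frac1m(P_nu-h).\tag{2}$$
Scalar shrinkage is the case in which $u$ is a multiple of $\Phi$.

**Lemma 1.** *The estimator (2) satisfies*
$$\frac mnG_n(\tilde\mu,P)\ge Pq_m[u]-2\|Pu\|-\frac nm\|Pu-h\|^2 .$$

**Proof.** Expanding the square shows that the left side equals
$$2P\langle u,\Phi\rangle-2\langle Pu,\mu\rangle-\frac{P\|u\|^2-\|Pu\|^2}m-\frac nm\|Pu-h\|^2 .$$
Now use $\|\mu\|\le1$. ∎

By (1), the bias is controlled by $N(u)$. This suggests shrinking each eigendirection in proportion to $\lambda_j^{-1/2}$, a filter of the kind introduced by Pinsker (1980).

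**Lemma 2.** *Let $\rho(A)<\infty$, $t>0$, $f(\lambda)=\min(m,t/\sqrt\lambda)$ and $u=1_A\,f(\Sigma_{\rho_A})\Phi$. Then $\|u\|\le m$, $N(u)\le t$ and $q_m[u]\ge\langle u,\Phi\rangle\ge0$. With $\lambda_j=\lambda_j(\rho_A)$,*
$$\int\langle u,\Phi\rangle\,d\rho=\sum_j\min\big(m\lambda_j,\,t\sqrt{\lambda_j}\big).\tag{3}$$
*If $t^2\le D_m(\rho_A)$, this sum is at least $\frac34t\sqrt{D_m(\rho_A)}$.*

**Proof.** The first claims follow from $0\le f\le m$ and $N(u)^2=\sup_j\lambda_jf(\lambda_j)^2$. The integral in (3) is the trace of $f(\Sigma_{\rho_A})\Sigma_{\rho_A}$.

Let $D=D_m(\rho_A)$ and $S=\sum_{j\le m}\sqrt{\lambda_j}\le\sqrt D$. Since $t\sqrt\lambda-m\lambda\le t^2/(4m)$, the first $m$ terms of (3) sum to at least $tS-t^2/4\ge tS^2/\sqrt D-t^2/4$. For $j>m$ we have $\sqrt{\lambda_j}\le\sqrt D/m$, so the $j$th term is at least $tm\lambda_j/\sqrt D$. The total is at least $t\sqrt D-t^2/4\ge\frac34t\sqrt D$. ∎

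The next result shows that the same quantity limits every estimator, linear or not. When $\rho$ is a probability measure, define the trimmed functional
$$D_m^\eta=\inf\{D_m(\rho_A):\rho(A)\ge1-\eta\}.$$

**Theorem 3.** *Let $\rho$ be a probability measure, let $1\le m\le n/8$ be an integer, and put $\varepsilon^2=m/n$. Then*
$$\frac{D_m^{4\varepsilon^2}}{64}-3\ \le\ \varepsilon^2\,\sup_{\tilde\mu}\ \inf_{\chi^2(P\|\rho)\le\varepsilon^2}G_n(\tilde\mu,P)\ \le\ 5200\,\big(D_m^{\varepsilon^2/4}+1\big).$$
*The lower bound is achieved by an estimator of the form (2).*

**Proof.** See Section 4.2.

**Remark 4.**

(i) Trimming appears because a distribution in the neighbourhood can vanish on a set of $\rho$-measure of order $\varepsilon^2$.

(ii) Suppose that a transitive group preserves $k$ and $\rho$. For the filter of Lemma 2 with $A=\mathcal X$, the function $q_m[u]$ is then constant. Using this filter in the proof gives both bounds with the untrimmed $D_m(\rho)$.

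### 2.3 Gains That Hold at Every Density

We now drop the assumption that $P$ is near a known distribution. Call a positive sequence $a_n\to\infty$ **attainable** if some estimator satisfies
$$\liminf_{n\to\infty}\frac{G_n(\tilde\mu,P)}{a_n}>0\qquad\text{for every }P\in\mathscr P_2 .$$

**Theorem 5.** *A positive sequence $a_n\to\infty$ is attainable if and only if*
$$\liminf_{n\to\infty}\frac{D_n(P)}{a_n}>0\qquad\text{for every }P\in\mathscr P_2.\tag{4}$$

**Proof.** See Section 4.3.

For the question of whether the gain can diverge at all, square integrability is not needed.

**Theorem 6.** *The following are equivalent.*

*(a) Some estimator has $G_n(\tilde\mu,P)\to\infty$ for every $P\in\mathscr P_1$.*

*(b) Some estimator has $G_n(\tilde\mu,P)\to\infty$ for every $P\in\mathscr P_2$.*

*(c) $\sum_j\sqrt{\lambda_j(P)}=\infty$ for every $P\in\mathscr P_1$.*

**Proof.** See Section 4.4.

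**Remark 7.**

(i) Both theorems concern each fixed $P$. Their necessity parts do not follow from a minimax bound alone, because a least favourable distribution may change with $n$.

(ii) Larger gains are possible at particular distributions, for example smooth ones. The theorems describe what can be achieved at all densities simultaneously.

(iii) The estimators in these proofs come from separation arguments and are not meant to be computed. Explicit estimators are given below for common kernels.

### 2.4 Consequences of Theorems 3, 5 and 6

The Matérn kernel of order $\nu>0$ is $k(x,y)=\int e^{i\omega^\top(x-y)}g(\omega)\,d\omega$, where $g$ is a probability density proportional to $(b+|\omega|^2)^{-\nu-d/2}$ for some $b>0$. The case $\nu=1/2$ is the Laplace kernel.

**Corollary 8.** *Let $k$ be a Matérn kernel and let $\rho$ be Lebesgue measure on $\mathbb R^d$.*

*(i) If $d>2\nu$, then $a_n$ is attainable if and only if $a_n=O(n^{1-2\nu/d})$.*

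*(ii) If $d=2\nu$, then $a_n$ is attainable if and only if $a_n=O(\log^2n)$.*

*(iii) Some estimator has divergent gain at every density if and only if $d\ge2\nu$.*

**Proof.** Up to equivalent norms, $\mathscr H$ is the Sobolev space of order $s=\nu+d/2$ (Wendland, 2005, Chapter 10). The singular values of its embedding into $L^2$ of a ball are $O(j^{-s/d})$ (Edmunds and Triebel, 1996, Section 3.3). So the uniform distribution on a ball has $\sqrt{\lambda_j}=O(j^{-1/2-\nu/d})$. Theorems 5 and 6 give all the necessity statements.

For sufficiency we use the Fourier calculation of Watson and Leadbetter (1963). Multiply the empirical characteristic function by $1-\alpha(\omega)$, where $\alpha=t/(n\sqrt g)$ on an annulus $\Omega$ and $\alpha=0$ elsewhere. If $\phi_P$ is the characteristic function of $P$ and $\alpha\le1$, then
$$G_n=\int\big[n(2\alpha-\alpha^2)(1-|\phi_P|^2)-n^2\alpha^2|\phi_P|^2\big]g\ \ge\ t\int_\Omega\sqrt g-\int_\Omega\big(t\sqrt g+t^2\big)|\phi_P|^2 .$$
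We choose the parameters as follows.

- If $d>2\nu$, take $\Omega=\{n^{1/d}\le|\omega|\le2n^{1/d}\}$ and $t=cn^{1/2-\nu/d}$ with $c$ small.
- If $d=2\nu$, take $\Omega=\{n^{1/(4d)}\le|\omega|\le n^{1/(2d)}\}$ and $t=\log n$.

In both cases $\alpha\le1$ for large $n$, and $\int_\Omega\sqrt g\asymp t$. For $P\in\mathscr P_2$ we have $\phi_P\in L^2$, so the last integral is $o(t^2)$. Thus $t^2$ is attainable. Theorem 6 then completes (iii). ∎

**Example 1 (Gaussian kernel in fixed dimension).** The Gaussian RKHS embeds continuously into every Sobolev space. Hence $\sum_j\sqrt{\lambda_j}<\infty$ for the uniform distribution on a ball. By Theorem 6, every estimator has $\liminf_nG_n<\infty$ at some square-integrable density.

**Example 2 (Gaussian kernel in high dimension).** Let $k(x,y)=e^{-|x-y|^2}$, and let $\rho$ be uniform on the unit sphere $\mathcal X\subset\mathbb R^d$. The constant eigenfunction has eigenvalue at most $(1+e^{-2})/2$. Every other eigenvalue has multiplicity at least $d$, so it is at most $1/d$. Hence $D_m(\rho)\ge m/6$ when $d\ge4m$.

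Take $m=\lfloor n/8\rfloor$ and $d\ge n/2$. By Remark 4(ii), the gain on the neighbourhood is of order $n$, so a fixed fraction of the risk is removed. This agrees with the large improvements that Muandet et al. (2016) observed in high dimension.

### 2.5 Connection to James–Stein Estimation and Gaussian Processes

With $r\le n$ equal eigenvalues $\lambda$, we have $D_n=r^2\lambda$. For $r\ge3$, this is the order of the large-sample James–Stein gain $(r-2)^2\lambda^2/\|\theta\|^2$ when the mean $\theta$ lies one standard deviation from the target. Thus $D_n$ extends the classical squared-dimension factor to arbitrary spectra.

Summability of $\sqrt{\lambda_j}$ also arises in another problem. It is necessary for the Gaussian process with covariance $k$ to have its paths in an RKHS of bounded functions, and it is sufficient under further conditions (Steinwart, 2024). Our upper bounds use as a prior a Gaussian log-density whose covariance is a multiple of the square-root kernel that appears in that theory.

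## 3. A Data-Dependent Estimator for Radial Kernels

This section needs no reference measure. Let $\Lambda$ be a probability measure on $(0,\infty)$, and let
$$k=\int k_s\,d\Lambda(s),\qquad k_s(x,y)=e^{-s|x-y|^2},\qquad x,y\in\mathbb R^d .$$
We discard the scales at which distinct sample points barely interact. For $n\ge2$, define
$$U(s)=\frac1{n(n-1)}\sum_{i\ne j}k_s(x_i,x_j),\qquad\hat s=\inf\Big\{s>0:U(s)\le\frac1{128n}\Big\},$$
with $\inf\emptyset=\infty$, and set
$$\tilde\mu=\frac1n\sum_{i=1}^n\int_{s<\hat s}k_s(x_i,\cdot)\,d\Lambda(s).\tag{5}$$
This estimator is translation equivariant and has no parameter to tune.

**Theorem 9.** *For every $d$, every $n\ge2$ and every distribution $P$, with probability at least $1-2e^{-\sqrt n/2048}$,*
$$\|\tilde\mu-\mu\|^2\le\|\hat\mu-\mu\|^2-\frac{\Lambda[\hat s,\infty)}{2n}.\tag{6}$$
*Moreover, for every $s$ with $\mathbb Ek_s(x_1,x_2)\le1/(256n)$,*
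$$G_n(\tilde\mu,P)\ge\frac n4\,\Lambda[s,\infty)-3n^2e^{-\sqrt n/2048}.\tag{7}$$

**Proof.** See Section 4.5.

**Remark 10.** For a Matérn kernel, $\Lambda$ is an inverse gamma distribution of shape $\nu$, so $\Lambda[s,\infty)\asymp s^{-\nu}$ as $s\to\infty$.

(i) If $P$ has no atoms, then $\hat s<\infty$ almost surely, and the improvement in (6) is strict.

(ii) Suppose that $\Pr(|x_1-x_2|\le r)\le Cr^\beta$ for all $r>0$. Then $\mathbb Ek_s(x_1,x_2)=O(s^{-\beta/2})$, and (7) gives $G_n\gtrsim n^{1-2\nu/\beta}$. The intrinsic dimension $\beta$ need not be known.

(iii) By the Cauchy–Schwarz inequality, every square-integrable density satisfies (ii) with $\beta=d$. So (5) attains the optimal rate in Corollary 8(i).

For comparison, B-KMSE and R-KMSE have the form $(1-\alpha)\hat\mu$. S-KMSE has the form $\hat\Sigma(\hat\Sigma+\lambda I)^{-1}\hat\mu$, where $\hat\Sigma=\Sigma_{P_n}$.

**Proposition 11.** *Suppose that $\mu_P(x)=c>0$ for $P$-almost every $x$. For any data-dependent $\alpha\in\mathbb R$ and $\lambda>0$, estimators of both forms have gain at most $4/c^3$.*

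**Proof.** Put $\xi=\hat\mu-\mu$. Then $\|\mu\|^2=c\le1$, and almost surely $\langle\xi,\mu\rangle=0$ and $\|\hat\mu\|^2\ge c$. Scalar shrinkage therefore lowers the loss by at most $2\alpha\|\xi\|^2-\alpha^2c\le\|\xi\|^4/c$.

Let $R=(\hat\Sigma+\lambda I)^{-1}$ and $y=\lambda/(1+\lambda)$. From $\hat\Sigma\mu=c\hat\mu$ we get $R\hat\mu=(\mu+\lambda R\xi)/(c+\lambda)$. Also $\|\lambda R\|\le1$ and $\|R\hat\mu\|\ge\|\hat\mu\|/(1+\lambda)$. The spectral estimator equals $\hat\mu-\lambda R\hat\mu$, so it lowers the loss by
$$2\lambda\langle\xi,R\hat\mu\rangle-\lambda^2\|R\hat\mu\|^2\le\frac{2y\|\xi\|^2}c-cy^2\le\frac{\|\xi\|^4}{c^3}.$$
Finally, $\mathbb E\|\xi\|^4\le(4n+3n(n-1))/n^4\le4/n^2$. ∎

For example, take the Laplace kernel and the uniform distribution on the unit sphere of $\mathbb R^d$, with $d\ge3$. These three estimators gain $O(1)$, while (5) gains at least a multiple of $n^{1-1/(d-1)}$.

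## 4. Proofs

### 4.1 Two Auxiliary Lemmas

The first lemma produces one correction that works for many densities.

**Lemma 12.** *Let $\rho(B)<\infty$, and let $\mathscr W$ be a non-empty convex set of non-negative functions in $L^2(\rho_B)$. Suppose that $D_m(\rho_{B\cap\{w\ge1/2\}})\ge D>0$ for all $w\in\mathscr W$. For $0<t\le\sqrt D$, there is a $u$ vanishing outside $B$ such that*
$$\|u\|\le m,\qquad N(u)\le t,\qquad q_m[u]\ge0,\tag{8}$$
*and $\int_Bw\,q_m[u]\,d\rho\ge\frac38t\sqrt D$ for every $w\in\mathscr W$.*

**Proof.** The functions satisfying (8) form a bounded closed convex set $\mathscr U\subset L^2(\rho_B;\mathscr H)$, which is therefore weakly compact. The functional $F(u,w)=\int_Bw\,q_m[u]\,d\rho$ is linear and continuous in $w$. On $\mathscr U$ it is concave and norm continuous, hence weakly upper semicontinuous. Under these conditions the minimax theorem of Sion (1958) gives
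$$\max_{u\in\mathscr U}\inf_{w\in\mathscr W}F=\inf_{w\in\mathscr W}\max_{u\in\mathscr U}F .$$
For each $w$, Lemma 2 with $A=B\cap\{w\ge1/2\}$ gives $\max_uF(u,w)\ge\frac38t\sqrt D$. ∎

The second lemma bounds the gain of every estimator. It applies the integration by parts behind the van Trees inequality (Gill and Levit, 1995) to a logistic Gaussian prior (Leonard, 1978).

**Lemma 13.** *Let $P_0$ be a distribution with eigenvalues $\lambda_j=\lambda_j(P_0)$. Let $0<\varepsilon\le1$ and $m\in\mathbb N\cup\{\infty\}$, and suppose that $S=\sum_{j\le m}\sqrt{\lambda_j}<\infty$. There is a prior $\Pi$ on $\{P:\chi^2(P\|P_0)\le\varepsilon^2\}$ such that, for every $n$ and every estimator,*
$$\int G_n(\tilde\mu,P)\,d\Pi(P)\le\frac{1200\,(1+S^2)}{\varepsilon^2}+14\,n\sum_{j>m}\lambda_j .$$

**Proof.** If $S=0$, take the point mass at $P_0$. Otherwise let $J=\{j\le m:\lambda_j>0\}$, and let $v_j\in\mathscr H$, $j\in J$, be corresponding orthonormal eigenfunctions. Then $|v_j|\le1$ and $P_0v_j^2=\lambda_j$.

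**Construction of the prior.** Put $\delta=\varepsilon^2/4$ and $\tau=\delta/12$. Let $\theta_j\sim\mathcal N(0,\sigma_j^2)$, $j\in J$, be independent, with $\sigma_j^2=\tau/(S\sqrt{\lambda_j})$. Write $\mathrm E$ for expectation over $\theta$. With $V=\sum_j\sigma_j^2v_j^2$, we have
$$P_0V=\tau,\qquad\sum_j\sigma_j^{-2}=S^2/\tau .$$
Define
$$f_\theta=1_{\{V\le1\}}\exp\Big(\sum_j\theta_jv_j\Big),\qquad F(\theta)=P_0(f_\theta-1)^2,\qquad\zeta=(1-F/\delta)_+ .$$
At each $x$ with $V(x)\le1$, the series converges almost surely to a $\mathcal N(0,V(x))$ variable. At such a point, by convexity in $V$,
$$\mathrm E(f_\theta-1)^2=e^{2V}-2e^{V/2}+1\le6V .$$
The bound $6V$ also holds where $V>1$. Thus $\mathrm EF\le\delta/2$, which gives $\mathrm E\zeta\ge1/2$ and $\mathrm E\zeta^2\ge1/4$.

Let $dP_\theta=f_\theta\,dP_0/P_0f_\theta$. When $\zeta>0$, we have $P_0f_\theta\ge1/2$, and so $\chi^2(P_\theta\|P_0)\le4F\le\varepsilon^2$. Let $\Pi$ be the law of $P_\theta$ when the Gaussian law of $\theta$ is reweighted by $\zeta^2/\mathrm E\zeta^2$.

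By Parseval's identity, $G_n(\tilde\mu,P_\theta)=\sum_{j\in J}G^{(j)}+G^\perp$. Here $G^{(j)}$ is the gain in the coordinate $v_j$, and $G^\perp$ is the gain in the orthogonal complement of these coordinates. The sum of the absolute values of the terms is bounded in $\theta$.

**Bound on $G^\perp$.** Let $\Phi^\perp$ be the projection of $\Phi$ onto the complement. The gain there is at most $n^2$ times the corresponding risk of $\hat\mu$. So when $\zeta>0$,
$$G^\perp\le nP_\theta\|\Phi^\perp\|^2\le2nP_0\big(f_\theta\|\Phi^\perp\|^2\big).$$
Since $\mathrm Ef_\theta\le\sqrt e$, we obtain $\mathrm E\zeta^2G^\perp\le2\sqrt e\,n\sum_{j>m}\lambda_j$.

**Bound on $G^{(j)}$.** Let $b(\theta)=n\,\mathbb E_{P_\theta}\langle\tilde\mu-\hat\mu,v_j\rangle$, and write $\partial_j=\partial/\partial\theta_j$. For almost all values of the other coordinates, $\theta_j\mapsto P_\theta$ is an exponential family with the bounded statistic $v_j$. The score of the sample is $n\langle\hat\mu-\mu_{P_\theta},v_j\rangle$. Hence
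$$\partial_jb=n^2\,\mathbb E_{P_\theta}\big[\langle\tilde\mu-\hat\mu,v_j\rangle\langle\hat\mu-\mu_{P_\theta},v_j\rangle\big].$$
Expanding the squared error and applying Jensen's inequality gives $G^{(j)}\le-2\partial_jb-b^2$.

Next, $\partial_jF=2\langle v_j,P_0[(f_\theta-1)f_\theta\Phi]\rangle$. On $\{F<\delta\}$, the inequalities of Bessel and Cauchy–Schwarz give
$$\sum_j(\partial_jF)^2\le4F(1+\sqrt F)^2\le9\delta .$$
Therefore $\sum_j(\partial_j\zeta)^2\le9/\delta$ almost everywhere. In particular, $\zeta^2b$ is bounded and Lipschitz in $\theta_j$. Gaussian integration by parts now yields
$$\begin{aligned}\mathrm E\zeta^2G^{(j)}&\le\mathrm E\big[2\zeta b\,(2\partial_j\zeta-\zeta\theta_j/\sigma_j^2)-\zeta^2b^2\big]\\&\le\mathrm E\big(2\partial_j\zeta-\zeta\theta_j/\sigma_j^2\big)^2\le8\,\mathrm E(\partial_j\zeta)^2+2\sigma_j^{-2}.\end{aligned}$$
The sum over $j$ is at most $72/\delta+2S^2/\tau=(288+96S^2)/\varepsilon^2$. Add the bound on $G^\perp$ and divide by $\mathrm E\zeta^2\ge1/4$. ∎

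### 4.2 Proof of Theorem 3

**Lower bound.** Let $D=D_m^{4\varepsilon^2}$. If $D=0$, use $\hat\mu$. Otherwise let $\mathscr W$ be the convex set of densities of the distributions in the neighbourhood. By Chebyshev's inequality, $\rho(w<1/2)\le4\varepsilon^2$ for $w\in\mathscr W$.

Take $u$ from Lemma 12 with $B=\mathcal X$ and $t=\sqrt D/8$, and put $h=\rho u$. By (1), $\|Pu-h\|\le t\varepsilon$ and $\|Pu\|\le t\sqrt{1+\varepsilon^2}\le3t/2$ throughout the neighbourhood. Lemma 1 gives
$$\varepsilon^2G_n\ge\frac38t\sqrt D-3t-t^2=\frac D{32}-\frac{3\sqrt D}8\ge\frac D{64}-3 .$$

**Upper bound.** Let $\rho(A)\ge1-\varepsilon^2/4$ and $P_0=\rho_A/\rho(A)$. If $\chi^2(P\|P_0)\le\varepsilon^2/4$, then
$$1+\chi^2(P\|\rho)=\frac{1+\chi^2(P\|P_0)}{\rho(A)}\le1+\varepsilon^2 .$$
So Lemma 13, applied with $\varepsilon/2$, gives a prior on the neighbourhood. Since $n\varepsilon^2=m$ and $\rho(A)\ge15/16$,
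$$\varepsilon^2\inf_PG_n\le4800\,(1+D_m(P_0))\le5200\,(1+D_m(\rho_A)).$$
Take the infimum over $A$. ∎

### 4.3 Proof of Theorem 5

We first turn pointwise bounds into locally uniform ones, as in the uniform boundedness principle.

**Lemma 14.** *Let $\|\tilde\mu\|\le1$ and $b_n\ge0$. Suppose that for each $Q\in\mathscr P_2$ there is an $l\in\mathbb N$ such that*
$$G_n(\tilde\mu,Q)\ge b_n/l\qquad\text{for all }n\ge l.\tag{9}$$
*Then for every $P\in\mathscr P_1$ there are $c<\infty$, a distribution $P_0\le cP$, $\varepsilon\in(0,1]$ and $l\in\mathbb N$ with the following property. Every $Q$ with $\chi^2(Q\|P_0)\le\varepsilon^2$ belongs to $\mathscr P_2$ and satisfies (9) with this $l$.*

**Proof.** Choose $\gamma>0$ so that $E=\{dP/d\rho\ge\gamma\}$ has positive measure. This measure is finite. The probability densities in $L^2(\rho_E)$ form a complete metric space, on which each $G_n$ is continuous. The sets defined by (9) are closed and cover this space. By Baire's theorem, one of them contains a ball.

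Bounded densities are dense, so we may take the centre $p_0$ of the ball to be bounded, say by $M$. The corresponding distribution satisfies $P_0\le(M/\gamma)P$. Finally, $\|dQ/d\rho-p_0\|^2_{L^2(\rho)}\le M\chi^2(Q\|P_0)$. ∎

**Necessity.** Suppose that $a_n$ is attainable, and let $P\in\mathscr P_2$. Apply Lemma 14 with $b_n=a_n$, and then Lemma 13 with $m=n$. For $n\ge l$,
$$a_n/l\le1200\,\varepsilon^{-2}\big(1+cD_n(P)\big).$$
Since $a_n\to\infty$, this proves (4).

**Sufficiency.** Assume (4).

*Step 1: a countable family of sets.* Let $\mathscr B$ be a countable family of sets of finite measure that is dense among all such sets for the metric $\rho(A\triangle A')$. Consider triples $(B,\eta,l)$ with $B\in\mathscr B$, $\eta>0$ rational and $l\in\mathbb N$. Call a triple *good* if
$$D_n(\rho_A)\ge a_n/l\qquad\text{whenever }n\ge l,\ A\subset B\text{ and }\rho(B\setminus A)\le\eta .$$
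We claim that for every $E$ with $0<\rho(E)<\infty$, some good triple has $\rho(B\setminus E)\le\eta/2$.

The measurable subsets of $E$, modulo null sets, form a complete metric space. Those of positive measure form a non-empty open set. By (4) applied to $\rho_A/\rho(A)$, this open set is covered by the closed sets
$$\{A\subset E:D_n(\rho_A)\ge a_n/l\text{ for all }n\ge l\},\qquad l\in\mathbb N .$$
By Baire's theorem, one of them contains a closed ball with centre $A_0$ and radius $r>0$.

Choose a rational $\eta\in(0,r/2]$ and $B\in\mathscr B$ with $\rho(B\triangle A_0)\le\eta/2$. Then $\rho(B\setminus E)\le\eta/2$. If $A\subset B$ and $\rho(B\setminus A)\le\eta$, then $A\cap A_0$ lies in the ball. Hence $D_n(\rho_A)\ge D_n(\rho_{A\cap A_0})\ge a_n/l$ for $n\ge l$, which proves the claim.

*Step 2: one correction for all densities.* List the good triples as $(B_i,\eta_i,l_i)$, $i\ge1$. For $n\ge l_i$, take $u_{n,i}$ from Lemma 12 with $B=B_i$, $m=n$, $D=t^2=a_n/l_i$ and
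$$\mathscr W_i=\Big\{w:B_i\to[0,1]\ :\ \int_{B_i}(1-w)\,d\rho\le\eta_i/2\Big\}.$$
The hypothesis of that lemma holds by Markov's inequality. For $n<l_i$, put $u_{n,i}=0$.

Let $u_n=\sum_i2^{-i}u_{n,i}$. Then $\|u_n\|\le n$ and $N(u_n)\le\sqrt{a_n}$. By concavity, $q_n[u_n]\ge\sum_i2^{-i}q_n[u_{n,i}]$, and every term is non-negative.

Fix $P\in\mathscr P_2$ with density $p$, and choose $\gamma>0$ so that $E=\{p\ge\gamma\}$ has positive measure. By Step 1, $1_{E\cap B_i}\in\mathscr W_i$ for some $i$. Therefore
$$Pq_n[u_n]\ge\frac{3\gamma\,2^{-i}}{8\,l_i}\,a_n\qquad\text{for }n\ge l_i.\tag{10}$$

*Step 3: removing the bias.* Let $(e_j)$ be an orthonormal basis of $L^2(\rho)$ consisting of integrable simple functions, padded with zeros if it is finite. Put $M_J^2=\sup_x\sum_{j\le J}e_j(x)^2$. Choose $J_n\to\infty$ so slowly that $M_{J_n}^2=o(\min(a_n,n))$, and define
$$r_n(x)=\sum_{j\le J_n}e_j(x)\int e_ju_n\,d\rho,\qquad u_n'=\frac{u_n-r_n}2 .$$
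None of these objects depends on $P$.

By (1), $\|r_n(x)\|\le M_{J_n}\sqrt{a_n}$, so $\sup_x|q_n[-r_n](x)|=o(a_n)$. Concavity then gives
$$Pq_n[u_n']\ge\tfrac12Pq_n[u_n]-o(a_n).$$
Again by (1),
$$\|Pu_n'\|\le\sqrt{a_n}\,\Big\|p-\sum_{j\le J_n}\langle p,e_j\rangle_{L^2(\rho)}\,e_j\Big\|_{L^2(\rho)}=o(\sqrt{a_n}).$$
Apply Lemma 1 with $m=n$ and $h=0$. The estimator $\hat\mu-P_nu_n'/n$ has gain at least $\frac12Pq_n[u_n]-o(a_n)$. By (10), $a_n$ is attainable. ∎

### 4.4 Proof of Theorem 6

Clearly (a) implies (b).

**(b) implies (c).** Suppose that (b) holds and that $\sum_j\sqrt{\lambda_j(P)}<\infty$ for some $P\in\mathscr P_1$. Lemma 14 with $b_n=0$ gives a neighbourhood of some $P_0\le cP$, contained in $\mathscr P_2$, on which $G_n\ge0$ for all $n\ge l$.

Since $\sum_j\sqrt{\lambda_j(P_0)}<\infty$, Lemma 13 applies with $m=\infty$. It gives one prior $\Pi$ on this neighbourhood with $\sup_n\int G_n\,d\Pi<\infty$. But $G_n\to\infty$ at every point of the neighbourhood, which contradicts Fatou's lemma.

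**(c) implies (a).** Neither statement changes if $\rho$ is replaced by an equivalent probability measure, so assume that $\rho(\mathcal X)=1$.

*Step 1: a nearly constant variance reduction.* We claim that for every $M\in\mathbb N$ there is a bounded $u_M$ with
$$N(u_M)\le1,\qquad\|\langle u_M,\Phi\rangle-M\|_{L^1(\rho)}\le1.\tag{11}$$
We use a separation argument of the kind found in Yan (1980). The set $\mathscr C=\{\langle u,\Phi\rangle:u\text{ bounded},\ N(u)\le1\}$ is convex and contains $0$. If the constant $M$ were outside its $L^1$ closure, the Hahn–Banach theorem would give $w\in L^\infty(\rho)$ with
$$\sup_{f\in\mathscr C}\rho(wf)<M\rho(w).$$
In particular $\rho(w)>0$, so $A=\{w>\gamma\}$ has positive measure for some $\gamma>0$. Lemma 2 with $t=1$ then gives, for every $m$,
$$\gamma\sum_j\min\Big(m\lambda_j(\rho_A),\sqrt{\lambda_j(\rho_A)}\Big)\le M\rho(w).$$
Letting $m\to\infty$ contradicts (c) for $\rho_A/\rho(A)$. This proves the claim.

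*Step 2: a bounded nonlinear correction.* Let $L_M=1+\sup_x\|u_M(x)\|$. Choose a finite measurable partition $\mathscr A_M$ such that
$$\sum_{C\in\mathscr A_M}\rho(C)\operatorname{diam}\Phi(C)\le1/L_M.\tag{12}$$
To do so, partition the separable space $\mathscr H$ into countably many sets of small diameter, take preimages under $\Phi$, and merge all but finitely many cells. Refinement preserves (12). So we may assume that the partitions increase with $M$ and generate the $\sigma$-field. Cells of measure zero are omitted below.

With $\psi(y)=y/(1+y)$ and $u_C=\int_Cu_M\,d\rho$, define
$$T_M=\sum_{C\in\mathscr A_M}\psi\Big(\frac{P_n(C)}{\rho(C)}\Big)u_C,\qquad\tilde\mu_M=\hat\mu-\frac{T_M}n .$$
By (1), $\|T_M\|\le1$. Hence, with $\xi=\hat\mu-\mu$,
$$G_n(\tilde\mu_M,P)\ge2n\,\mathbb E\langle\xi,T_M\rangle-1 .$$

*Step 3: the gain.* Fix $P\in\mathscr P_1$ with density $p$, and put $p_C=P(C)/\rho(C)$. Let $\bar\Phi_C$ be the $P$-mean of $\Phi$ on $C$, or any point of $\Phi(C)$ if $P(C)=0$. We have $\mathbb E\xi=0$ and
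$$n\,\mathbb E\big[\xi\,(P_n(C)-P(C))\big]=P(C)(\bar\Phi_C-\mu),\qquad\mathbb E\big[\|\xi\|\,(P_n(C)-P(C))^2\big]\le n^{-3/2}.$$
The inequality follows from the Cauchy–Schwarz inequality and the fourth moment of the binomial distribution. Expanding $\psi$ about $p_C$ and using $|\psi''|\le2$, we obtain
$$G_n(\tilde\mu_M,P)\ge2\sum_Cs_C\langle\bar\Phi_C-\mu,u_C\rangle-1-\frac{K_M}{\sqrt n},\qquad s_C=\frac{p_C}{(1+p_C)^2}\in\big[0,\tfrac14\big].$$
Here $K_M=2\sum_C\|u_C\|/\rho(C)^2$ does not depend on $P$.

Let $s_M$ be the function that equals $s_C$ on $C$. By (12) and then (11),
$$\sum_Cs_C\langle\bar\Phi_C,u_C\rangle\ge\int s_M\langle u_M,\Phi\rangle\,d\rho-\tfrac14\ge M\rho(s_M)-\tfrac12 .$$
By (1), $|\sum_Cs_C\langle\mu,u_C\rangle|\le1/4$. Therefore
$$G_n(\tilde\mu_M,P)\ge2M\rho(s_M)-3-K_M/\sqrt n .$$
By martingale convergence, $\rho(s_M)\to\int p(1+p)^{-2}\,d\rho>0$. Choose $M_n\to\infty$ so slowly that $K_{M_n}\le\sqrt n$ for large $n$. The estimator $\tilde\mu_{M_n}$ satisfies (a). ∎

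### 4.5 Proof of Theorem 9

Let $\|\cdot\|_s$, $\mu_s$ and $\hat\mu_s$ denote the norm, kernel mean and empirical kernel mean for $k_s$. Put $\kappa(s)=\|\mu_s\|_s^2=\mathbb EU(s)$. Both $\kappa$ and $U$ are continuous and non-increasing.

**Comparison of the losses.** Expanding in kernel evaluations gives
$$\|\hat\mu-\mu\|^2=\int\|\hat\mu_s-\mu_s\|_s^2\,d\Lambda(s).$$
We also have $\|\int f_s\,d\Lambda\|^2\le\int\|f_s\|_s^2\,d\Lambda$. Indeed, $f\in\mathscr H$ and $\|f\|\le b$ if and only if $|\sum_ic_if(y_i)|^2\le b^2\sum_{i,j}c_ic_jk(y_i,y_j)$ for all finite families $(c_i,y_i)$. Two applications of the Cauchy–Schwarz inequality verify this criterion. Consequently
$$\|\hat\mu-\mu\|^2-\|\tilde\mu-\mu\|^2\ge\int_{s\ge\hat s}\big(\|\hat\mu_s-\mu_s\|_s^2-\|\mu_s\|_s^2\big)\,d\Lambda(s).\tag{13}$$
The integrand is always at least $-1$. It is also at least $\|\hat\mu_s\|_s(\|\hat\mu_s\|_s-2\|\mu_s\|_s)$. Since $k_s\ge0$ and $k_s(x,x)=1$, we have $\|\hat\mu_s\|_s^2\ge1/n$. So the integrand is at least $1/(2n)$ whenever $\kappa(s)\le1/(16n)$.

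Thus (6) can fail only if $U(s)\le1/(128n)$ for some $s$ with $\kappa(s)>1/(16n)$. The events $\{U(s)\le1/(128n)\}$ increase with $s$. It therefore suffices to bound their probability for each fixed $s$ with $\kappa=\kappa(s)>1/(16n)$.

**Bound on the failure probability.** We use Chernoff's inequality: a sum of independent $[0,b]$-valued variables with total mean $M$ is at most $M/2$ with probability at most $e^{-M/(8b)}$.

Let $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$ and $f=\sum_{i\le n_1}k_s(x_i,\cdot)$. The terms of $Pf=\sum_{i\le n_1}\mu_s(x_i)$ lie in $[0,\sqrt\kappa]$ and have mean $\kappa$. Hence $Pf>n_1\kappa/2$, except with probability at most $e^{-n_1\sqrt\kappa/8}\le e^{-\sqrt n/96}$.

If $U(s)\le1/(128n)$, then $\|f\|_s^2\le n_1+n(n-1)U(s)\le n$. So condition on any $x_1,\dots,x_{n_1}$ for which $Pf>n_1\kappa/2$ and $\|f\|_s^2\le n$. The terms of $W=\sum_{j>n_1}f(x_j)$ then lie in $[0,\sqrt n]$, and the conditional mean of $W$ is
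$$M=n_2Pf>\frac{n(n-1)\kappa}8>\frac{n-1}{128}\ge\frac n{256}.$$
Except with conditional probability at most $e^{-\sqrt n/2048}$, we have $W>M/2$. In that case
$$U(s)\ge\frac{2W}{n(n-1)}>\frac1{128n}.$$
Hence $\Pr(U(s)\le1/(128n))\le2e^{-\sqrt n/2048}$, which proves (6).

**Bound on the gain.** If $\kappa(s)\le1/(256n)$, Markov's inequality gives $\Pr(\hat s\le s)\ge1/2$. When (6) fails, the left side of (13) is still at least $-1$. Therefore
$$\frac{G_n}{n^2}\ge\frac{\Lambda[s,\infty)}{4n}-2\Big(1+\frac1{2n}\Big)e^{-\sqrt n/2048},$$
which implies (7). ∎

## 5. Conclusion and Discussion

Without smoothness assumptions, the value of shrinking a kernel mean is governed by the square roots of the covariance eigenvalues. If they are summable at some density, no estimator saves a divergent number of observations at all densities. Otherwise such an estimator exists, and $D_n$ determines the attainable rates over square-integrable densities. For the Laplace kernel on $\mathbb R^d$ with $d\ge2$, the optimal saving is of order $n^{1-1/d}$, whereas the scalar oracle saves $O(1)$.

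Several questions remain. We determine orders rather than sharp constants, and the two trimming levels in Theorem 3 differ by a fixed factor. The constants in Theorem 9 make it informative only for very large samples, and we have not evaluated the estimator numerically. We also do not know whether Theorem 5 extends from square-integrable densities to all densities, as the qualitative Theorem 6 does.
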